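# EXACT CONDITIONS FOR THE ESTIMATION OF PROBABILITY DENSITY IN THE PRESENCE OF A SINGULAR PART

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Murthy [5] extended Parzen's [6] consistency theorem for window estimators to distributions with jumps $S_i$ at points $x_i$. His proof applies at a continuity point $x$ of the density where $\sum S_i/|x_i-x|$ converges. Later theorems need no condition on the distribution at almost every point, but they restrict the window. In this paper we keep the original windows, that is, the bounded even densities with $|u|^dK(u)\to0$, and allow an arbitrary distribution on $R^d$.

We first give a necessary and sufficient condition for all windows to be consistent at a given point. Our main result is that windows with $|u|^dK(u)=O(\psi(|u|))$, where $\psi$ decreases to zero, are consistent almost everywhere whenever $\int_0^1e(r)\psi(1/r)\,dr/r<\infty$. Here $e$ is a modulus defined for every distribution. For a bounded density together with atoms it is enough that

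$$\sum\nolimits_i S_i\int_1^{1/S_i}\psi(r)\,\frac{dr}{r}<\infty .$$

For bandwidths with $h_{n+1}/h_n=1+O(1/n)$ this condition is exact for each $\psi$ and each sequence of masses. If it fails, the atoms can be so placed that an explicit smooth window of the class is inconsistent at every point. For the class of all windows the condition becomes finiteness of the entropy of the masses. A similar exact condition is found for densities with a given $L^1$ modulus of continuity. Asymptotic normality follows under our sufficient conditions where the limit is positive. The necessity statements concern classes of windows, not each window separately.

**1. The estimators, the classes of windows, and earlier work.** Let $\lambda$ be Lebesgue measure on $R^d$ and $B(x,r)$ the closed ball with center $x$ and radius $r$. Let $X_1,X_2,\cdots$ be independent with distribution $F=f\lambda+F_s$, where $F_s$ is singular. The atoms of $F$, of mass $S_i$ at $x_i$, are included in $F_s$.

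A *window* is a bounded, even, non-negative Borel function $K$ with $\int K=1$ and $|u|^dK(u)\to0$ as $|u|\to\infty$. (Boundedness is assumed in [6], but is not listed in [5].) For any function $L$ write $L_h(y)=h^{-d}L(y/h)$. The estimator is

$$f_n(x)=\frac1n\sum_{j=1}^nK_{h_n}(X_j-x), \tag{1.1}$$

and we assume throughout that the constants $h_n>0$ satisfy

$$h_n\to0,\qquad nh_n^d\to\infty . \tag{1.2}$$

For $d=1$ these are the conditions of [5], with $B_n=1/h_n$.

An *envelope* is a continuous, positive, radially non-increasing function $\Psi$ with $|u|^d\Psi(u)\to0$. It need not be integrable. Let $W(\Psi)$ be the class of windows bounded by a multiple of $\Psi$.

A *tail rate* is a continuous, positive, non-increasing function $\psi$ on $[1,\infty)$ with $\psi(1)=1$ and $\psi(r)\to0$. It defines the envelope

$$\Psi(u)=1\quad(|u|\le1),\qquad \Psi(u)=|u|^{-d}\psi(|u|)\quad(|u|>1), \tag{1.3}$$

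whose class we denote by $W_\psi$. Every window belongs to some $W_\psi$. Put

$$\Phi(t)=1+\int_1^t\psi(r)\,\frac{dr}r,\qquad t\ge1 .$$

Since $\psi$ is non-increasing,

$$\Phi(t)\le1+\log t,\qquad \Phi(t^a)\le a\Phi(t)\quad(a\ge1). \tag{1.4}$$

We use two standard facts about a finite measure $G=g\lambda+G_s$ (Rudin [7], Chapter 7). Almost every $x$ is a *Lebesgue point* of $G$, meaning that

$$r^{-d}\,|G-g(x)\lambda|(B(x,r))\to0\qquad\text{as }r\to0 . \tag{1.5}$$

Also, for $\tau>0$ and a constant $C$ depending only on $d$,

$$\lambda\{x:\sup\nolimits_r r^{-d}G(B(x,r))>\tau\}\le C\,G(R^d)/\tau . \tag{1.6}$$

If $K$ has an integrable envelope, then $Ef_n(x)\to f(x)$ at every Lebesgue point. This is the classical theorem on approximate identities (see Stein [10], Chapter III), which Devroye and Wagner [3] applied to density estimation. Necessary and sufficient conditions on the bandwidth are studied by Devroye and Penrod [2]. Cerdà and Sueiro [1] showed that an integrable radial majorant is necessary for convergence at all Lebesgue points of all functions. Convergence almost everywhere is a weaker requirement, for which see Shapiro [9]. Zó [12] obtained it from a smoothness condition on the kernel. Saha and Ramdas [8] allow arbitrary atoms by deleting repeated observations, and prove consistency in $L^1$.

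Our concern is pointwise consistency of the unmodified estimator, when the window has neither an integrable envelope nor any smoothness. Two limiting cases of our sufficient condition, corresponding to $\psi\equiv1$, rest on known facts. Finite entropy makes Murthy's series converge almost everywhere, by the lemma of Stein and Weiss [11] on sums of functions of weak type. An $L^1$ Dini condition gives the pointwise Dini condition almost everywhere, as in the theory of Fourier series [13]. The device in Section 5 of aligning point masses by Diophantine approximation is in the spirit of Kolmogorov's divergent Fourier series ([13], Chapter VIII).

**2. Asymptotic unbiasedness of $f_n(x)$ at a given point.** Fix $x$ and a number $\theta\ge0$. Let

$$P(E)=\tfrac12[F(x+E)+F(x-E)],\qquad P=\bar f\lambda+P_s ,$$

with $\bar f$ even and $P_s$ singular. Then $Ef_n(x)=\int K_{h_n}\,dP$. For $A\ge0$ let

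$$P_A=(P-A\lambda)^+=(\bar f-A)^+\lambda+P_s .$$

Let $E_A$ be the union of $\{\bar f>A\}$ and a symmetric Lebesgue null set carrying $P_s$. Then $E_A$ carries $P_A$, and $P\ge A\lambda$ on $E_A$. Consider the conditions

$$\int\varphi_{h_n}\,dP\to\theta\int\varphi\,d\lambda\quad\text{for all continuous }\varphi\text{ of compact support}, \tag{2.1}$$

$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\int\Psi_{h_n}\,dP_A=0, \tag{2.2}$$

$$\int|y|^{-d}\,P_A(dy)<\infty\quad\text{for some }A . \tag{2.3}$$

The integrand in (2.3) is infinite at the origin. Condition (2.1) holds with $\theta=f(x)$ at every Lebesgue point of $F$.

LEMMA 1. *Let $\Psi$ be an envelope. Then $Ef_n(x)\to\theta$ for every $K\in W(\Psi)$ if and only if* (2.1) *and* (2.2) *hold.*

PROOF. Assume the two conditions and let $K\le C\Psi$. Given $\delta>0$, choose a continuous $\varphi$ of compact support with $0\le\varphi\le C\Psi$ and $\int|K-\varphi|<\delta$. Since $P\le A\lambda+P_A$,

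$$\limsup_n|Ef_n(x)-\theta|\le(A+\theta)\delta+C\limsup_n\int\Psi_{h_n}\,dP_A .$$

Let $\delta\to0$ and then $A\to\infty$.

Conversely, assume convergence for all $K\in W(\Psi)$. The even part of a continuous function of compact support is a linear combination of such windows. As $P$ is symmetric, (2.1) follows.

Suppose that (2.2) fails. The upper limit in it is non-increasing in $A$, so it exceeds some fixed $c>0$ for every $A$. Fix $M>2\theta$, put $A_l=2^lM$, and choose $n_1<n_2<\cdots$ with $\int_{E_{A_l}}\Psi_{h_{n_l}}dP>c$. There is a symmetric set $D_l\subset E_{A_l}$ such that

$$\int_{D_l}\Psi_{h_{n_l}}\,dP\ge c,\qquad \int_{D_l}\Psi_{h_{n_l}}\,d\lambda\le c/A_l .$$

Indeed, if $E_{A_l}$ violates the second inequality, intersect it with a ball about the origin chosen to give equality. The first inequality then follows from $P\ge A_l\lambda$ on $E_{A_l}$.

Let $U$ be the union of the sets $h_{n_l}^{-1}D_l$ and a ball about the origin, the ball being so small that $L=\Psi1_U$ satisfies $0<\int L\le2c/M$. Then $L$ is a multiple of a window in $W(\Psi)$, so $\int L_{h_n}dP\to\theta\int L<c$. But $\int L_{h_{n_l}}dP\ge c$ for every $l$, a contradiction. ∎

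LEMMA 2. *The following are equivalent:* (a) *$Ef_n(x)\to\theta$ for every window;* (b) *$Ef_n(x)\to\theta$ for every $C^\infty$ window;* (c) *conditions* (2.1) *and* (2.3) *hold.*

PROOF. For any envelope, $\Psi_h(y)\le C|y|^{-d}$, and $\Psi_h(y)\to0$ as $h\to0$ when $y\neq0$. By dominated convergence (2.3) implies (2.2). Thus (c) implies (a), which implies (b).

Assume (b). We obtain (2.1) for smooth $\varphi$ as before, and for continuous $\varphi$ by uniform approximation within a fixed ball. In particular $P\{0\}=0$. Suppose that (2.3) fails, and put

$$m(dy)=|y|^{-d}dy,\qquad \nu(dy)=|y|^{-d}P(dy).$$

The measure $m$ is invariant under dilations, and $\nu(E_A)=\infty$ for every $A$.

For $l\ge1$ take $A=2^{l+2}l^2$. Choose a bounded annulus $D$, centered at the origin and at positive distance from it, with $\nu(E_A\cap D)\ge2l^2$. If $m(E_A\cap D)>2^{-l-1}$, shrink $D$ until equality holds. The bound on $\nu$ survives because $\nu\ge Am$ on $E_A$. By regularity of the two measures there is then an even $C^\infty$ function $\chi_l$, with values in $[0,1]$ and compact support avoiding the origin, such that

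$$\int\chi_l\,d\nu>l^2,\qquad\int\chi_l\,dm<2^{-l}.$$

Let $n_l$ increase so fast that the terms of

$$L(u)=\sum\nolimits_l l^{-1}|u|^{-d}\chi_l(h_{n_l}u)$$

are supported in disjoint annuli receding to infinity. Then $L$ is a multiple of a $C^\infty$ window, and $\int L_{h_{n_l}}dP>l$. This contradicts (b). ∎

**3. The consistency of $\{f_n(x)\}$ at a given point.** Whatever $F$ and $x$ may be,

$$\operatorname{Var}f_n(x)\le\frac{\sup K}{nh_n^d}\,Ef_n(x). \tag{3.1}$$

Hence $(1+f_n(x))/(1+Ef_n(x))\to1$ in probability. It follows that convergence of $f_n(x)$ to $\theta$ in probability, convergence in quadratic mean, and $Ef_n(x)\to\theta$ are equivalent. It also follows that $f_n(x)\to\infty$ in probability along any subsequence on which $Ef_n(x)\to\infty$.

Suppose in particular that $f$ is continuous at $x$. Then $(\bar f-A)^+$ vanishes near the origin for large $A$, so (2.3) is equivalent to

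$$\int|y-x|^{-d}\,F_s(dy)<\infty . \tag{3.2}$$

This implies $F_s(B(x,r))=o(r^d)$, and therefore (2.1) with $\theta=f(x)$. Lemmas 1 and 2 now yield

THEOREM 1. *Let $F$ be any distribution on $R^d$, $x$ any point, and $\theta\ge0$.*

(i) *For an envelope $\Psi$, we have $f_n(x)\to\theta$ in probability for every $K\in W(\Psi)$ if and only if* (2.1) *and* (2.2) *hold.*

(ii) *The convergence holds for every window, or equivalently for every $C^\infty$ window, if and only if* (2.1) *and* (2.3) *hold.*

(iii) *If $f$ is continuous at $x$, then $f_n(x)\to f(x)$ in probability for every window if and only if* (3.2) *holds.*

*In each case the convergence also holds in quadratic mean.*

When $d=1$ and $F_s$ is discrete, (3.2) is Murthy's series, and the sufficiency in (iii) is his result.

**4. The consistency of $\{f_n(x)\}$ at almost every point.** Murthy's series may diverge at every point. We show that a rate of decay for the window can compensate for this. Fix a tail rate $\psi$, with envelope (1.3). For a finite measure $G=g\lambda+G_s$ define

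$$D(x,r)=r^{-d}|G-g(x)\lambda|(B(x,r)),\qquad e_G(r)=\int\min\{1,D(x,r)\}\,dx. \tag{4.1}$$

Thus $e_G$ measures the speed of convergence in (1.5). By Fubini's theorem, $e_G(r)\le C\,G(R^d)$. Our condition is

$$\int_0^1e_G(r)\,\psi(1/r)\,\frac{dr}r<\infty . \tag{4.2}$$

For $j\ge0$ write

$$a_j(x)=D(x,2^{-j}),\qquad a_j^*(x)=\sup_{i>j}a_i(x),\qquad e_j=e_G(2^{-j}).$$

The next lemma shows that $e_G$ at one scale controls all finer scales.

LEMMA 3. *For $0<\tau\le1$ we have $\lambda\{a_j^*>\tau\}\le Ce_j/\tau$, where $C$ depends only on $d$.*

PROOF. Put $r=2^{-j}$ and partition $R^d$ into cubes $Q$ of diameter $r/2$. For $z\in Q$ let $\sigma_z$ be the restriction of $|G-g(z)\lambda|$ to $B(z,r)$. Its mass is $r^da_j(z)$. If $x\in Q$ and $\rho\le r/2$, then $B(x,\rho)\subset B(z,r)$, and so

$$D(x,\rho)\le\rho^{-d}\sigma_z(B(x,\rho))+C|g(x)-g(z)| .$$

Apply (1.6) to the first term. Apply Markov's inequality to the second, noting that $\int_Q|g(x)-g(z)|\,dx\le r^da_j(z)$. We get

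$$\lambda(Q\cap\{a_j^*>\tau\})\le\min\{\lambda(Q),\,Cr^da_j(z)/\tau\}\le C'\tau^{-1}\lambda(Q)\min\{1,a_j(z)\}.$$

Average over $z\in Q$ and sum over $Q$. ∎

LEMMA 4. *If* (4.2) *holds, then for almost every $x$*

$$\int_{B(x,1)}\Psi_h(y-x)\,|G-g(x)\lambda|(dy)\to0\qquad\text{as }h\to0. \tag{4.3}$$

PROOF. Put $c_j=\psi(2^j)$ and $b_J=c_0+\cdots+c_J$. For $j\ge1$ and $2^{-j}\le r\le2^{1-j}$ we have $e_j\le2^de_G(r)$ and $c_j\le\psi(1/r)$. Hence

$$\sum\nolimits_jc_je_j<\infty . \tag{4.4}$$

Let $2^{-s-1}<h\le2^{-s}$ with $s\ge1$. The ball $B(x,2^{-s})$ contributes at most $2^da_s(x)$ to (4.3). For $0\le j<s$, the shell $2^{-j-1}<|y-x|\le2^{-j}$ contributes at most $2^dc_{s-1-j}a_j(x)$. The integral is therefore at most $2^d(T_s+T_{s-1})$, where $T_s=\sum_{j=0}^sc_{s-j}a_j(x)$. With $J=\lfloor s/2\rfloor$,

$$T_s\le\sum\nolimits_{j\le J}c_{s-j}a_j(x)+b_Ja_J^*(x). \tag{4.5}$$

By (4.4), $\sum c_j\min\{1,a_j(x)\}<\infty$ almost everywhere. By (1.5), $a_j(x)\to0$ almost everywhere. Hence $\sum c_ja_j(x)<\infty$ almost everywhere. Now $c_{s-j}\le c_j$ for $j\le J$, and $c_{s-j}\to0$ for fixed $j$. So the sum in (4.5) tends to zero by dominated convergence.

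If $b_J$ is bounded, the last term of (4.5) tends to zero by (1.5). Otherwise let $J_k$ be the first $J$ with $b_J\ge2^k$. Since $c_j\le1$, for $k\ge2$ the sum of the $c_j$ over $J_{k-1}<j\le J_k$ is at least $2^{k-1}-1\ge2^{k-2}$. Let $j_k$ minimize $e_j$ over this range. Then (4.4) gives

$$\sum\nolimits_k2^ke_{j_k}<\infty .$$

Apply Lemma 3 with $j=j_k$ and $\tau=\epsilon2^{-k}$, for each rational $\epsilon\in(0,1)$. The Borel–Cantelli lemma shows that $2^ka^*_{j_k}(x)\to0$ almost everywhere. Finally, $b_Ja_J^*\le2^{k+1}a_{j_k}^*$ for $J_k\le J<J_{k+1}$. Thus $T_s\to0$ almost everywhere. ∎

Suppose now that $F\le A\lambda+G$ on an open set $O$. Let $x\in O$ be a Lebesgue point of $F$ at which (4.3) holds, and put $A'=A+g(x)$. Since $\Psi$ is even,

$$\int\Psi_h\,dP_{A'}\le\int\Psi_h(y-x)\,(F-A'\lambda)^+(dy).$$

On a small ball about $x$ we have $(F-A'\lambda)^+\le|G-g(x)\lambda|$. Outside that ball, $\Psi_h(y-x)\to0$ uniformly. The right side therefore tends to zero, which gives (2.2). As (2.1) holds with $\theta=f(x)$, Theorem 1 yields

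THEOREM 2. *Let $\psi$ be a tail rate and $F$ any distribution on $R^d$. Suppose that $F\le A\lambda+G$ on an open set $O$, where $A$ is a constant and $G$ is a finite measure satisfying* (4.2). *Then at almost every $x\in O$, $f_n(x)\to f(x)$ in quadratic mean for every $K\in W_\psi$ and every sequence satisfying* (1.2).

One may always try $G=F$ and $O=R^d$. If $\Phi$ is bounded, (4.2) then holds automatically, and we recover the classical theorem for the envelope (1.3).

In general $e_{G+G'}\le e_G+e_{G'}$, so the parts of a distribution can be examined separately. The following bounds come from (4.1), Fubini's theorem, and the subadditivity of $t\mapsto\min\{1,t\}$.

If $G=g\lambda$, then

$$e_G(r)\le C\omega_g(r),\qquad\omega_g(r)=\sup_{|y|\le r}\int|g(x+y)-g(x)|\,dx. \tag{4.6}$$

If $G$ is singular, then $e_G(r)\le C\sum_Q\min\{r^d,G(Q)\}$, the sum being over a grid of cubes of side $r$.

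If $G$ consists of atoms of masses $S_i\le1$, then $e_G(r)\le C\sum\min\{r^d,S_i\}$. Splitting the integral of the $i$th term at $r=S_i^{1/d}$ gives

$$\int_0^1e_G(r)\psi(1/r)\,\frac{dr}r\le C\sum\nolimits_iS_i\Phi(1/S_i). \tag{4.7}$$

**5. Necessity of the conditions for consistency at almost every point.** In this section we assume, besides (1.2), that

$$h_{n+1}/h_n=1+O(1/n). \tag{5.1}$$

This is true, for example, of $h_n=cn^{-\gamma}$ with $0<\gamma<1/d$. The conditions of Section 4 can fail only if $\Phi$ is unbounded, so we suppose that it is.

Fix a radial $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,\frac12)$ and to $0$ outside $B(0,1)$. Define

$$K^*(u)=\sum_{z\in Z^d,\ z\ne0}\frac{\psi(2|z|)}{|z|^d}\,\chi\big(4\Phi(|z|)^2(u-z)\big). \tag{5.2}$$

The terms have disjoint supports, of radius at most $\frac14$. Hence $K^*$ is even and $C^\infty$, and $K^*\le2^d\Psi$.

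To see that $K^*$ is integrable, note that

$$\psi(2^{j+1})\log2\le\Phi(2^{j+1})-\Phi(2^j),\qquad\Phi(2^{j+1})\le2\Phi(2^j).$$

Grouping the terms with $2^j\le|z|<2^{j+1}$, we find

$$\int K^*\le C\sum_{j\ge0}\frac{\psi(2^{j+1})}{\Phi(2^j)^2}\le C'\sum_{j\ge0}\Big(\frac1{\Phi(2^j)}-\frac1{\Phi(2^{j+1})}\Big)<\infty .$$

So $K^*/\int K^*$ is a window in $W_\psi$, and it depends only on $\psi$ and $d$.

LEMMA 5. *There are $c,p_0>0$ with the following property. Let $0<p\le p_0$, $a>0$ and $x\in R^d$. Suppose that a measure $\mu$ gives mass at least $ap^d$ to $B(s,p^2)$ for every $s\in pZ^d$ with $|s-x|\le p^{1/2}$. Then for some $n$ with $h_n\le2p$,*

$$\int K^*_{h_n}(y-x)\,\mu(dy)\ge c\,a\,\Phi(1/p).$$

PROOF. All estimates below are for $p\to0$ and are uniform in $x$. Put

$$\Lambda=\Phi(1/p),\qquad N=\lceil\Lambda^3\rceil,\qquad R=p^{-1/4}.$$

Then $\Lambda\to\infty$ and $\Lambda\le1+\log(1/p)$. Write $x=p(z_0+\xi)$ with $z_0\in Z^d$ and $|\xi|\le\sqrt d/2$. By Dirichlet's theorem on simultaneous approximation there are an integer $q$ and a point $b\in Z^d$ with

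$$1\le q\le N^d,\qquad|q\xi-b|\le\sqrt d/N .$$

In particular $|b|\le q\sqrt d$.

Let $n$ be the last index with $h_n\ge p/q$. Then $h_{n+1}<p/q\le p$, so $n\to\infty$, and (1.2) gives $1/(n+1)\le h_{n+1}^d\le p$. By (5.1),

$$h_n=(p/q)(1+O(p))\le2p/q .$$

Let $z\in Z^d$ satisfy $2\sqrt d\le|z|\le R$. The point $s=p(z_0+z)$ lies within $p^{1/2}$ of $x$. The lattice point $z'=qz-b$ satisfies $1\le|z'|\le2q|z|\le1/p$. For $y\in B(s,p^2)$,

$$\frac{y-x}{h_n}=q(z-\xi+O(p))(1+O(p))=z'+O(N^{-1}+qRp)=z'+O(\Lambda^{-3}).$$

For small $p$ the error is at most $\Lambda^{-2}/8\le\Phi(|z'|)^{-2}/8$. The factor $\chi$ in the term of (5.2) indexed by $z'$ then equals $1$, and

$$K^*_{h_n}(y-x)\ge\Big(\frac q{2p}\Big)^d\,\frac{\psi(4q|z|)}{(2q|z|)^d}.$$

The balls $B(s,p^2)$ are disjoint. Summing over them, and comparing each term with an integral over the unit cube centered at $z$, we obtain

$$\int K^*_{h_n}(y-x)\,\mu(dy)\ge\frac a{4^d}\sum_{2\sqrt d\le|z|\le R}\frac{\psi(4q|z|)}{|z|^d}\ge c_1a\int_{3\sqrt d}^{R/2}\psi(8qr)\,\frac{dr}r .$$

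The last integral is at least $\Phi(R)-\Phi(24\sqrt d\,q)$. By (1.4), $\Phi(R)\ge\Lambda/4$ and $\Phi(24\sqrt d\,q)=O(\log\Lambda)$. The lemma follows. ∎

We next arrange for Lemma 5 to apply infinitely often at every point. For $k\ge0$ define $t_k$ by $\Phi(t_k)=2^k$, and put $p_k=t_k^{-1/(2d)}$. By (1.4),

$$\log t_k\ge2^k-1,\qquad t_{k+1}\ge t_k^2,\qquad\Phi(1/p_k)\ge2^k/(2d). \tag{5.3}$$

Suppose we are given numbers $w_k\ge0$ with

$$\sum w_k<\infty,\qquad\sum2^kw_k=\infty . \tag{5.4}$$

Choose $M_k\ge1$ tending to infinity so slowly that the numbers $v_k=\min\{1,2^kw_k\}/M_k$ still have a divergent sum. Put $\alpha_k=M_k2^{-k}/4$, so that $4\alpha_kv_k\le w_k$. Retain only those $k\ge k_0$ for which $v_k\ge k^{-2}$, where $k_0$ is large. The sum of the retained $v_k$ diverges.

There are cubes $Q_k$ of volume $v_k$, one for each retained $k$, which cover every point of $R^d$ infinitely often. To see this, split the retained indices into finite batches, each with $\sum v_k\ge2^d$. Round the sides down to powers of $\frac12$. The rounded cubes of a batch have total volume at least $1$, so they cover a unit cube when placed in its dyadic subcubes in decreasing order of size. Now assign infinitely many batches to each unit cube of the integer grid.

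Call $B(s,p_k^2)$ a *ball of rank $k$* if $s\in p_kZ^d$ lies within $p_k^{1/2}$ of $Q_k$. The side of $Q_k$ is at least $k^{-2}$. So by (5.3), if $k_0$ is large, there are at most $2v_kp_k^{-d}$ balls of rank $k$.

Suppose that $\mu$ gives mass at least $\alpha_kp_k^d$ to each ball of rank $k$, for every retained $k$. If $x\in Q_k$ and $k$ is large, Lemma 5 and (5.3) give an $n$ with $h_n\le2p_k$ for which the integral in the lemma is at least $cM_k/(8d)$. Consequently

$$\limsup_{n\to\infty}\int K^*_{h_n}(y-x)\,\mu(dy)=\infty\qquad\text{for every }x\in R^d. \tag{5.5}$$

We construct such a measure in three ways.

*Prescribed masses.* Let $\sum S_i\le1$ and $\sum S_i\Phi(1/S_i)=\infty$. Let $w_k$ be the sum of those $S_i$ with $t_k\le1/S_i<t_{k+1}$. Then (5.4) holds. Each mass in the $k$th group is at most $p_k^{2d}$, and this is at most $\alpha_kp_k^d$ for $k\ge k_0$ if $k_0$ is large.

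Fill the balls of rank $k$ in turn with masses from this group, leaving a ball as soon as it holds at least $\alpha_kp_k^d$. No ball receives more than $2\alpha_kp_k^d$. The total required is thus at most $4\alpha_kv_k\le w_k$, and all the balls are filled. Put all the masses at distinct points, the unused ones anywhere, and add $1-\sum S_i$ times a normal distribution. The resulting distribution satisfies (5.5).

*Prescribed modulus.* Let $\omega$ be continuous, concave and non-decreasing on $[0,1]$, with $\omega(0)=0$ and $\int_0^1\omega(r)\psi(1/r)\,dr/r=\infty$. Put $w_k=\omega(1/t_k)-\omega(1/t_{k+1})$. The divergent integral equals

$$\int_1^\infty\omega(1/t)\,d\Phi(t)\le\sum2^k\omega(1/t_k)\le2\sum2^kw_k ,$$

so (5.4) holds. In each ball of rank $k$ put a rescaled copy of $\chi$ with integral $\alpha_kp_k^d$, and let $g$ be the sum of all these functions. Those of rank $k$ have total integral at most $w_k$ and radius $p_k^2\ge1/t_k$. Hence

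$$\omega_g(r)\le C\sum_{k\text{ retained}}w_k\min\{1,rt_k\}.$$

The terms with $t_k\ge1/r$ add up to at most $\omega(r)$. For the others, note that retained indices satisfy $k^{-2}2^{-k}\le w_k\le\omega(1)$. By (5.3), if $k_0$ is large, $w_kt_k$ at least doubles from one retained index to the next. Let $l$ be the last retained index with $t_l<1/r$, if there is one. By concavity the remaining terms add up to at most

$$2rw_lt_l\le2rt_l\,\omega(1/t_l)\le2\omega(r).$$

Thus $f=g/\int g$ is a density with $\omega_f=O(\omega)$, and $f\lambda$ satisfies (5.5).

*A continuous singular distribution.* Take $w_k=2^{-k}$. Put a singular measure without atoms, of mass $\alpha_kp_k^d$, in each ball of rank $k$, and normalize the sum.

Say that a class of windows is *consistent almost everywhere* for $F$ if, for each of its members, $f_n(x)\to f(x)$ in probability at almost every $x$. Theorem 2, the bounds (4.6) and (4.7), and the three constructions establish

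THEOREM 3. *Let $\psi$ be any tail rate, and let $\{h_n\}$ satisfy* (1.2) *and* (5.1).

(i) *Let positive numbers $S_i$ with $\sum S_i\le1$ be given. The class $W_\psi$ is consistent almost everywhere for every distribution made up of a bounded density and atoms of these masses if and only if*

$$\sum\nolimits_iS_i\,\Phi(1/S_i)<\infty .$$

(ii) *Let $\omega$ be a concave modulus of continuity. The class $W_\psi$ is consistent almost everywhere for every absolutely continuous distribution with $\omega_f=O(\omega)$ if and only if*

$$\int_0^1\omega(r)\,\psi(1/r)\,\frac{dr}r<\infty .$$

(iii) *The class $W_\psi$ is consistent almost everywhere for every distribution, or equivalently for every singular distribution without atoms, if and only if $\Phi$ is bounded.*

*If one of these conditions fails, there is a distribution of the kind in question for which the $C^\infty$ window $K^*/\int K^*$ fails everywhere: for each $x\in R^d$, $f_n(x)\to\infty$ in probability along a subsequence.*

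For the class of all windows, the exact conditions in (i) and (ii) are

$$\sum\nolimits_iS_i\log(1/S_i)<\infty\qquad\text{and}\qquad\int_0^1\omega(r)\,\frac{dr}r<\infty, \tag{5.6}$$

respectively. Indeed, every window lies in some $W_\psi$. Each of the two conditions of the theorem has the form $\int_1^\infty H(t)\psi(t)\,dt/t<\infty$, with $H(t)=\sum_{S_i\le1/t}S_i$ or $H(t)=\omega(1/t)$. If $\int_1^\infty H(t)\,dt/t$ diverges, it still diverges after insertion of a tail rate that decreases slowly enough.

As an example, take the windows with $|u|^dK(u)=O((\log|u|)^{-\alpha})$, where $0<\alpha<1$. The exact condition on the masses is $\sum S_i(\log1/S_i)^{1-\alpha}<\infty$. For a modulus of order $(\log 1/r)^{-\beta}$ it is $\alpha+\beta>1$.

Masses of order $1/(i\log^2i)$ have infinite entropy. By the construction above and Theorem 1(iii), they can be placed so that Murthy's series diverges at every point. Yet all the windows of this example remain consistent almost everywhere. Among them is $K^*/\int K^*$, which no theorem valid for all distributions can cover.

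Two statements in [5] need qualification in view of Theorem 3. The consistency theorem there is worded without the series condition used in its proof, and without that condition it can fail at every continuity point. The remark that the results remain valid almost everywhere when there is a continuous singular part is false for some windows, by (iii).

Monotonicity of $|u|^d$ times the least radial majorant of the kernel is a hypothesis used by Kerman [4]. It cannot replace integrability of that majorant. For if $U$ is a symmetric dense open set with $\int_U\Psi<\infty$, the integrable function $\max\{K^*,2^d\Psi1_U\}$ has least radial majorant $2^d\Psi$ and also satisfies (5.5).

**6. Necessity of the series condition for a given distribution.** In Theorem 3 we were free to place the atoms, and in Theorem 1 the unfavorable window depended on the point. We now fix $F$ and find one window that fails at almost every point of

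$$V=\Big\{x:\ F\{x\}=0,\ \sum\nolimits_iS_i|x-x_i|^{-d}=\infty\Big\}.$$

In place of (5.1) we need only $h_{n+1}/h_n\to1$. We may suppose that $\lambda(V)>0$.

For each large $l$ choose a non-empty compact set $V_l\subset V\cap B(0,l)$ omitting less than $2^{-l}$ of the measure of $V\cap B(0,l)$. The partial sums of the series are continuous on $V_l$ and increase to infinity. Hence there is an $N$ with $\sum_{i\le N}S_i|x-x_i|^{-d}>l^2$ on $V_l$.

Let $U$ be a dense open subset of $(0,\infty)$ with $\int_Udr/r<2^{-l}$. Let $\zeta_k\ge0$ be $C^\infty$ functions with compact support in $U$ which increase to $1_U$.

Fix $x\in V_l$. The set of $t\in(1,2)$ such that $|x-x_i|/t\in U$ for all $i\le N$ is a finite intersection of dense open sets, and so is not empty. For such a $t$ and some $k$,

$$\sum\nolimits_{i\le N}S_i|x-x_i|^{-d}\,\zeta_k(|x-x_i|/t)>l^2 . \tag{6.1}$$

This inequality persists for nearby $(x,t)$ and for larger $k$. By compactness there are a single $k$ and a $\rho>0$ such that, for each $x\in V_l$, (6.1) holds for all $t$ in some subinterval of $[1,2]$ of length $\rho$.

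Since $h_n\to0$ and $h_{n+1}/h_n\to1$, every such interval contains a number $h_n/\tau_l$ provided $\tau_l>0$ is small enough. Put

$$L^{(l)}(u)=l^{-1}|u|^{-d}\zeta_k(\tau_l|u|).$$

Then $\int L^{(l)}\le C2^{-l}$. By (6.1), for each $x\in V_l$ there is an $n$ with $h_n\le2\tau_l$ and $\int L^{(l)}_{h_n}(y-x)F(dy)>l$.

Let $\tau_l\to0$ so fast that the $L^{(l)}$ are supported in disjoint annuli receding to infinity. Their sum is then a multiple of a $C^\infty$ window. Almost every point of $V$ lies in all but finitely many $V_l$, and at such a point $\limsup Ef_n(x)=\infty$. Together with Theorem 1(iii), this gives

THEOREM 4. *Assume* (1.2) *and $h_{n+1}/h_n\to1$. For every distribution $F$ there is a radial $C^\infty$ window such that, at almost every $x$ where $\sum S_i|x-x_i|^{-d}$ diverges, $f_n(x)\to\infty$ in probability along a subsequence. In particular, if $F_s$ is discrete and $f$ is continuous almost everywhere, the class of all windows is consistent almost everywhere for $F$ if and only if this series converges almost everywhere.*

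**7. Asymptotic normality of $\{f_n(x)\}$.** The argument of [5] and [6] carries over to the present conditions. Assume (2.1) and (2.2) with $\theta>0$, and let $K\in W(\Psi)$. Since $K$ is bounded, $K^2/\int K^2$ is also in $W(\Psi)$. Lemma 1 gives

$$nh_n^d\operatorname{Var}f_n(x)=\int(K^2)_{h_n}\,dP-h_n^d\,(Ef_n(x))^2\to\theta\int K^2 .$$

The variables $K((X_j-x)/h_n)$, $j\le n$, are independent and uniformly bounded. The variance of their sum is asymptotic to $nh_n^d\,\theta\int K^2$, which tends to infinity. Lindeberg's condition is therefore satisfied, and we obtain

THEOREM 5. *If* (2.1) *and* (2.2) *hold with $\theta>0$, then for every $K\in W(\Psi)$ the sequence $(nh_n^d)^{1/2}[f_n(x)-Ef_n(x)]$ converges in distribution to the normal law with mean zero and variance $\theta\int K^2$. Under the hypotheses of Theorem 2 this holds for every $K\in W_\psi$, with $\theta=f(x)$, at almost every $x\in O$ where $f(x)>0$.*

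REFERENCES

[1] CERDÀ, J. L. and SUEIRO, J. M. (1983). Approximate identities and convergence at Lebesgue points. *Rend. Circ. Mat. Palermo* **32** 5–12.

[2] DEVROYE, L. and PENROD, C. S. (1984). The consistency of automatic kernel density estimates. *Ann. Statist.* **12** 1231–1249.

[3] DEVROYE, L. and WAGNER, T. J. (1979). The $L_1$ convergence of kernel density estimates. *Ann. Statist.* **7** 1136–1139.

[4] KERMAN, R. A. (1987). Pointwise convergence approximate identities of dilated radially decreasing kernels. *Proc. Amer. Math. Soc.* **101** 41–44.

[5] MURTHY, V. K. (1965). Estimation of probability density. *Ann. Math. Statist.* **36** 1027–1031.

[6] PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

[7] RUDIN, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

[8] SAHA, A. and RAMDAS, A. (2025). Density estimation with atoms, and functional estimation for mixed discrete-continuous data. arXiv:2508.01706.

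[9] SHAPIRO, H. S. (1977). Convergence almost everywhere of convolution integrals with a dilation parameter. *Lecture Notes in Math.* **571** 250–266. Springer.

[10] STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton Univ. Press.

[11] STEIN, E. M. and WEISS, N. J. (1969). On the convergence of Poisson integrals. *Trans. Amer. Math. Soc.* **140** 35–54.

[12] ZÓ, F. (1976). A note on approximation of the identity. *Studia Math.* **55** 111–122.

[13] ZYGMUND, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge Univ. Press.
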